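\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,cite,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}

\title[The spectrum of an energy cascade chain]{The Kolmogorov--Zakharov spectrum of a weakly nonlinear energy cascade chain with phase noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The energy cascade model derived from the cubic Schr\"odinger equation has been proposed as a setting in which to compare nonequilibrium steady states with the predictions of wave turbulence. We carry out this comparison for a chain of $N$ modes with noise on every relative phase. The first action is forced at a fixed rate $P$, and the last is damped by a term $-\nu I_N^q$ with $q\geq2$. We prove that there is a unique steady state with positive actions when the nonlinearity is small enough, depending on $N$. We then let the nonlinearity tend to zero and afterwards $N$ to infinity. At a distance $r$ of order $N$ from the damped end, neighboring actions become independent exponential variables with mean $(3Pr/\kappa)^{1/3}$, which is the Kolmogorov--Zakharov law for this chain. The constant $\kappa$ does not depend on $P$, $\nu$ or $q$. It satisfies $3.2<\kappa<4$, whereas the Gaussian closure predicts $4$.
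\end{abstract}
\maketitle

\section{Introduction}

When a nonlinear wave system is forced at one scale and damped at another, one wants to know how its steady state populates the scales in between. For weak nonlinearity, wave turbulence theory predicts that the modes are nearly independent Gaussians whose variances form the \emph{Kolmogorov--Zakharov (KZ) spectrum}. This is a power law carrying a constant flux, and for four-wave interactions its amplitude is proportional to the cube root of the flux \cite{ZLF}. Rigorous work has mostly concerned the wave kinetic equation, including its derivation \cite{DH} and the stability of its stationary solutions \cite{CDG,Wang}. For invariant measures of the wave system itself there are formal derivations \cite{KM} and conditional flux laws \cite{Bed}, but we know of no proof of a KZ spectrum.

Hani, Li, Nahmod and Staffilani \cite{HLNS} proposed to study this question in the toy model of \cite{CKSTT}, a chain of modes obtained from the resonant cubic Schr\"odinger equation. They constructed a nonequilibrium steady state for three modes with suitably designed heat baths, and raised the problem of comparing the steady states of longer chains with KZ theory. Chu, Jiang and Li \cite{CJL} developed the Lyapunov function construction of \cite{HLNS} into a general method, and applied it numerically to a three-mode model with quadratic damping and constant noise on both relative phases.

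Consider the following chain, with actions $I_1,\dots,I_N>0$ and relative phases $\theta_1,\dots,\theta_{N-1}\in\mathbb T=\mathbb R/2\pi\mathbb Z$:
\begin{equation}\label{chain}
\begin{aligned}
\dd I_j&=\frac2\eps\big(I_{j-1}I_j\sin\theta_{j-1}-I_jI_{j+1}\sin\theta_j\big)\dd t\\
&\qquad+\one_{\{j=1\}}\big(P\,\dd t+\sqrt{2PI_1}\,\dd W_0\big)-\one_{\{j=N\}}\,\nu I_N^q\,\dd t,\\
\dd\theta_j&=\frac1\eps\,\omega_j\,\dd t+\frac2\eps\,\dd W_j .
\end{aligned}
\end{equation}
Here $I_0=I_{N+1}=0$, the $W_j$ are independent Wiener processes, and
\[
\omega_j=(I_j-I_{j+1})(1+2\cos\theta_j)-2I_{j-1}\cos\theta_{j-1}+2I_{j+2}\cos\theta_{j+1}.
\]
The drift of order $1/\eps$ is the Hamiltonian vector field of the toy model. As in \cite{CJL}, every relative phase receives noise of constant strength. This noise does not change the actions; phase noise is also used in \cite{Let,ST}. Action enters only at the first mode, at rate $P$, as it does under additive white noise. It leaves only at the last mode. We assume $q\geq2$, which includes the damping exponents $q=2$ of \cite{CJL} and $q=3$ of \cite{HLNS}. In the time variable $t/\eps^2$, the phase noise has order one and $\eps$ is the strength of the nonlinearity.

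In this paper, we determine the spectrum of \eqref{chain} for fixed $P,\nu>0$ and $q\geq2$, when first $\eps\to0$ and then $N\to\infty$. Theorem \ref{thm:main} shows that at a distance $r$ of order $N$ from the sink, neighboring actions are asymptotically independent and exponential, with mean
\begin{equation}\label{KZ}
\Big(\frac{3Pr}{\kappa}\Big)^{1/3}.
\end{equation}
This is the KZ law for the chain, with the mode index as the scale variable. The constant $\kappa$ is given by a variational formula and satisfies $324/101\leq\kappa<4$.

The strict inequality has a physical meaning. As $\eps\to0$, the current from mode $j$ to mode $j+1$ becomes $2I_jI_{j+1}(I_j-I_{j+1})$. The Gaussian closure averages it over independent exponentials with means $n_j$, obtains $4n_jn_{j+1}(n_j-n_{j+1})$, and so predicts \eqref{KZ} with $\kappa=4$. The closure therefore gives the correct exponents and local statistics, but the wrong amplitude.

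We explain the proof by a heuristic calculation. Suppose that at rescaled distance $x$ from the sink the actions are exponential with a random mean $\rho(x)$, and that the flux is $\kappa\rho^2\rho'$. Put $m^2=\E[\rho^2]$. The entropy $\sD(x)$ produced between the source and $x$ must leave through $x$, and it is produced at the local rate $\kappa\E[\rho'^2]\geq\kappa m'^2$. Hence
\begin{equation}\label{heur}
\sD=\E[\kappa\rho^2\rho'/\rho]=\kappa mm',\qquad -\sD'\geq\kappa m'^2 ,
\end{equation}
which says that $m^3$ is concave. Now look at a scale where $m^3/x$ is largest. Below that scale, concavity forces $m^3$ to be linear. Then \eqref{heur} is an equality, so $\rho$ is a random multiple of $x^{1/3}$, and Jensen's inequality bounds the slope of $m^3$ by $3P/\kappa$. The entropy produced at the source gives the opposite bound.

Diffusions of energies arise as weak coupling limits in \cite{DL,LO}, and their equilibrium fluctuations are studied in \cite{LOS} by the nongradient method of Varadhan \cite{Var}. The closest earlier result is Fourier's law for a ball--piston jump process between two thermal baths, due to Peng, Deng and Zou \cite{PDZ}. We take from that paper the use of homogeneous test functions, the identification of the entropy flux at a cut, and the resulting monotone quantity with its case of equality. There the argument is closed by the two bath temperatures, and the total entropy production is of the same order as that in the bulk. In our problem the sink has no temperature and the spectrum is unbounded. The total entropy production is only bounded by a constant, while the part produced at distances of order $N$ from the sink is of order $N^{-1/3}$. The additional ingredients are an entropy estimate at every distance from the sink for a diffusion with degenerate mobility, a flux inequality that replaces the missing boundary temperature, and the selection of an extremal scale.

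Section \ref{sec:prelim} collects the probabilistic tools and defines $\kappa$. Section \ref{sec:construction} states the main theorem, constructs the steady state and takes the limit $\eps\to0$. Section \ref{sec:scale} analyzes the profile at a single scale, and Section \ref{sec:spectrum} deduces the spectrum.

\section{Probability preliminaries}\label{sec:prelim}

A \emph{block} is a finite interval $\Lambda\subset\mathbb Z$, and \emph{bond} $j$ joins the sites $j$ and $j+1$. We write $\partial_j=\partial/\partial I_j$ and
\[
b_j=I_jI_{j+1},\qquad D_j=\partial_{j+1}-\partial_j,\qquad X_j=b_jD_j,\qquad M_\Lambda=\sum_{j\in\Lambda}I_j,\qquad M=M_{[1,N]}.
\]
The shifts are $\tau_ju(I)=u(I_{\cdot+j})$. Let $\gamma$ be the law of independent exponential variables $(I_j)_{j\in\mathbb Z}$ of mean one. The symbol $\|\cdot\|$ denotes the $L^2$ norm for the measure in use. Since $|X_j\log I_i|\leq I_j+I_{j+1}$, cutoffs near the faces $\{I_i=0\}$ show that integration by parts along $X_j$ produces no boundary terms. We will use the identities
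\begin{equation}\label{ui}
D_0(b_0u_i)=I_0^i-I_1^i,\qquad u_1=1,\quad u_2=I_0+I_1,\quad u_3=I_0^2+\tfrac32I_0I_1+I_1^2 .
\end{equation}

\subsection{Entropy production}
The following is a version of a standard estimate for stationary densities; compare \cite{BR}.

\begin{lem}\label{lem:fisher}
Let $\mathcal G=\dv(a\nabla)+v\cdot\nabla$ have smooth coefficients on an open subset of $\mathbb R^d\times\mathbb T^{d'}$, with $a$ symmetric and nonnegative and $\dv v=-\beta\leq0$. Put $\Gamma(u)=a\nabla u\cdot\nabla u$. Suppose that $\mathcal GV\leq CV$ for a smooth $V\geq1$ with compact sublevel sets. If $f$ is a smooth probability density with $\mathcal G^*f=0$, then
\[
\int_{\{f>0\}}\frac{\Gamma(f)}f\leq\int\beta f .
\]
Moreover, the cutoffs $\chi_n=(1-n^{-1}\log V)_+^3$ satisfy $\int\Gamma(\chi_n)f\to0$.
\end{lem}

\begin{proof}
We have $\mathcal G\log V\leq C$, so $\mathcal G\chi_n\geq-3C/n$ by convexity. Since $\int f\mathcal G\chi_n=0$, it follows that $\int f|\mathcal G\chi_n|\to0$. Hence $\int\Gamma(\chi_n)f=-\int f\chi_n\mathcal G\chi_n\to0$.

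Let $H(0)=H'(0)=0$ and $H''(t)=\varrho(t)/t$, where $\varrho\in C_c^\infty(0,\infty)$ takes values in $[0,1]$. Then $0\leq H(t)\leq C_\varrho t$ and $0\leq tH'(t)-H(t)\leq t$. The chain rule gives $\mathcal G^*H(f)=H''(f)\Gamma(f)-\beta(fH'(f)-H(f))$, and therefore
\[
\int\chi_nH''(f)\Gamma(f)\leq C_\varrho\int f|\mathcal G\chi_n|+\int\beta f .
\]
Let $n\to\infty$ and then $\varrho\uparrow1$.
\end{proof}

\subsection{Spectral gap}
Let $\langle\cdot\rangle$ and $\Var$ be the mean and variance for the uniform law on the simplex $\{I\in(0,\infty)^L:\sum I_j=S\}$. Let $E_j$ be the conditional expectation given all coordinates other than $I_j$ and $I_{j+1}$.

\begin{theorem}[Theorem 1 of \cite{Sas}, for quadratic rates and uniform redistribution]
There is a constant $C$ such that for all $L\geq2$, $S>0$ and square integrable $F$,
\[
\Var F\leq CL^4S^{-2}\sum_{j=1}^{L-1}\big\langle(I_j+I_{j+1})^2(F-E_jF)^2\big\rangle .
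\]
\end{theorem}

We combine this with Hardy's inequality $\int_0^1|u-u(\frac12)|^2\leq C\int_0^1t^2(1-t)^2u'^2$ in the variable $t=I_{j+1}/(I_j+I_{j+1})$. After truncating $F$, we obtain
\begin{equation}\label{gap}
\Var F\leq CL^4S^{-2}\sum_{j=1}^{L-1}\langle(X_jF)^2\rangle\qquad\text{for all }F\in H^1_{loc}.
\end{equation}

\subsection{Closed forms and the constant $\kappa$}
For a function $g$ of finitely many actions, put $\nabla g=\sum_k\tau_{-k}X_kg$. Let $\mathcal E\subset L^2(\gamma)$ be the closed span of all $\nabla g$ with $g\in C_c^\infty((0,\infty)^\Lambda)$ for some block $\Lambda$. Let $h$ be the orthogonal projection of $b_0$ onto $\mathcal E^\perp$, and define
\begin{equation}\label{kappa}
\kappa=\inf_{e\in\mathcal E}\gamma\big((b_0+e)^2\big)=\gamma(h^2)=\gamma(hb_0).
\end{equation}
The reflection $I_j\mapsto I_{1-j}$ preserves $\mathcal E$ and $b_0$, so $h$ is even under this reflection.

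\begin{lem}\label{lem:kappa}
We have $\gamma(h)=1$, $\gamma(hu_2)=4$, and $324/101\leq\kappa<4$.
\end{lem}

\begin{proof}
If $g$ depends on the block $[a,c]$, then \eqref{ui} and integration by parts give
\[
\gamma(u_i\nabla g)=-\sum_{k=a-1}^c\gamma\big(g(I_k^i-I_{k+1}^i)\big)=-\gamma\big(g(I_{a-1}^i-I_{c+1}^i)\big)=0 .
\]
Thus $\gamma(hu_i)=\gamma(b_0u_i)$, which equals $1,4,18$ for $i=1,2,3$. Since $\gamma(u_3^2)=101$, we get $\kappa\geq18^2/101$. For $g=g(x,y)$ with $(x,y)=(I_0,I_1)$, the same calculation gives
\[
\gamma(b_0\nabla g)=-2\gamma\big(g\,[xy(x-y)+2x-x^2+y^2-2y]\big),
\]
which is nonzero for some $g$. Hence $\kappa<\gamma(b_0^2)=4$.
\end{proof}

We call $\xi\in L^2(\gamma)$ \emph{closed} if, for every block $\Lambda$, all bonds $k,l$ inside $\Lambda$, and all $u\in C_c^\infty((0,\infty)^\Lambda)$,
\begin{equation}\label{closed}
\gamma\big(\tau_k\xi\;b_k^{-1}D_lu\big)=\gamma\big(\tau_l\xi\;b_l^{-1}D_ku\big).
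\end{equation}
The proof of the next lemma follows the scheme of \cite{Var}. The use of weights on the two sites next to a block comes from \cite{LOS}.

\begin{lem}\label{lem:closed}
Every closed $\xi$ belongs to $\mathcal E+\mathbb Rb_0$. In particular, a closed $\xi$ orthogonal to $\mathcal E$ is a multiple of $h$.
\end{lem}

\begin{proof}
Constants may depend on $\xi$. Write $\gamma_A$ for the conditional expectation given the actions in $A$. Let $\Lambda=[-2n,2n]$, and let $\chi$ be the indicator of $\{\frac12\leq M_\Lambda/|\Lambda|\leq2\}$. By \eqref{closed}, the locally square integrable functions $b_j^{-1}\gamma_\Lambda\tau_j\xi$ form a curl-free field on almost every simplex $\{M_\Lambda=S\}$. Hence there is $F$ with $X_jF=\chi\gamma_\Lambda\tau_j\xi$ for the bonds of $\Lambda$. By \eqref{gap}, we may center $F$ on each simplex, and then $\|F\|^2\leq Cn^3$.

By orthogonality of martingale differences, there is $c\in[n,2n-1]$ such that
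\[
\|\gamma_{(-\infty,c]}((I_{c+1}-1)F)\|\leq\|\gamma_{(-\infty,c+1]}F-\gamma_{(-\infty,c]}F\|\leq Cn .
\]
Choose $a\in[-2n+1,-n]$ in the symmetric way, and set
\[
g=\gamma_{[a,c]}(I_{a-1}I_{c+1}F),\qquad \Psi=\gamma_{[a,c]}(I_{a-1}(I_{c+1}-1)F).
\]
Both vanish when $M_{[a,c]}>2|\Lambda|$, and $\|\Psi\|\leq Cn$.

For $a\leq j<c$ we have $X_jg=\gamma_{[a,c]}(I_{a-1}I_{c+1}\chi\tau_j\xi)$. The operator $\gamma_{[a,c]}(I_{a-1}I_{c+1}\,\cdot\,)$ has norm at most $2$ and fixes the functions of $[a,c]$. Since $\chi\to1$ in probability and $\xi$ can be approximated by local functions,
\begin{equation}\label{interior}
\frac1{c-a}\sum_{j=a}^{c-1}\tau_{-j}X_jg\longrightarrow\xi\quad\text{in }L^2(\gamma).
\end{equation}

At the right end, write $\partial_c=\partial_{c+1}-D_c$ and integrate by parts in $I_{c+1}$. This gives, in the weak sense,
\[
X_cg=-b_c\Psi+I_{c+1}\gamma_{[a,c]}(I_{a-1}X_cF),
\]
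and the last term is bounded in $L^2$. Also $\|X_j\Psi\|\leq C$ for $a\leq j<c$. The function $D_j(b_jI_c)$ equals $2I_{c-1}I_c-I_c^2$ for $j=c-1$ and $I_c(I_j-I_{j+1})$ for $j<c-1$. Integrating these against $\Psi^2\gamma$ yields, for $a\leq i<c$,
\[
\|I_c\Psi\|^2\leq2\gamma(I_iI_c\Psi^2)+4\|I_c\Psi\|\sum_{j=a}^{c-1}\|X_j\Psi\| .
\]
Averaging over $i$ and using the support of $\Psi$, we find $\|I_c\Psi\|\leq Cn$.

Thus $\psi_n=\tau_{-c}\Psi/(c-a)$ and $b_0\psi_n$ are bounded in $L^2$, and $X_j\psi_n\to0$ for each $j<0$. A weak limit of $\psi_n$ depends only on $(I_j)_{j\leq0}$ and is constant along $D_j$ for every $j<0$. It is therefore invariant under finite permutations of these variables, and is constant by the Hewitt--Savage law. The left end is treated in the same way. Together with \eqref{interior}, this shows that $\nabla g/(c-a)$ converges weakly along a subsequence to $\xi$ plus a multiple of $b_0$.

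Finally, $g$ has bounded support and all $X_jg$ lie in $L^2$. Cutting off near the faces and mollifying shows that $\nabla g\in\mathcal E$. Since $\mathcal E$ is weakly closed, the lemma follows.
\end{proof}

\section{Construction of the steady state}\label{sec:construction}

\subsection{Main theorem}
Let $\Omega=(0,\infty)^N\times\mathbb T^{N-1}$, and let $\kappa$ be given by \eqref{kappa}.

\begin{theorem}\label{thm:main}
Fix $P,\nu>0$ and $q\geq2$.
\begin{enumerate}
\item[(A)] For every $N\geq2$ there is $\eps_0(N)>0$ such that, for $0<\eps\leq\eps_0(N)$, equation \eqref{chain} has a unique invariant probability measure $\mu_{N,\eps}$ on $\Omega$. From every initial point in $\Omega$, the law of the solution converges to $\mu_{N,\eps}$ in total variation.
\item[(B)] Let $1\leq j_N\leq N$ with $j_N/N\to y\in[0,1)$, and let $L\geq1$. Let $\pi_y$ be the product of the exponential law with mean $(3P(1-y)/\kappa)^{1/3}$ and the uniform law on $\mathbb T$. For every bounded continuous $F$ on $([0,\infty)\times\mathbb T)^L$,
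\[
\lim_{N\to\infty}\limsup_{\eps\to0}\Big|\int F\big((N^{-1/3}I_{j_N+i},\theta_{j_N+i})_{0\leq i<L}\big)\,\dd\mu_{N,\eps}-\int F\,\dd\pi_y^{\otimes L}\Big|=0 .
\]
\end{enumerate}
\end{theorem}

The limit $\eps\to0$ is governed by the operator
\begin{equation}\label{K}
\mathcal K=\sum_{j=1}^{N-1}D_jb_j^2D_j+\mathcal B,\qquad \mathcal B=P\,\partial_1I_1\partial_1-\nu I_N^q\partial_N .
\end{equation}
A \emph{kinetic state} is a smooth positive probability density $f$ on $(0,\infty)^N$ with $\mathcal K^*f=0$ and $\nu\int I_N^qf\leq P$. We will see that every limit point of $\mu_{N,\eps}$ as $\eps\to0$ is a kinetic state with independent uniform phases. For these states we also obtain moments.

\begin{theorem}\label{thm:moments}
Fix $P,\nu>0$ and $q\geq2$. Uniformly over kinetic states,
\[
\max_{1\leq r\leq N}\big|\E[I_{N+1-r}]-(3Pr/\kappa)^{1/3}\big|=o(N^{1/3})\qquad\text{as }N\to\infty,
\]
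and $\E[I_{N+1-r}^2]\leq(2+o(1))(3Pr/\kappa)^{2/3}$ as $r\to\infty$, uniformly in $N\geq r$.
\end{theorem}

\subsection{Uniqueness and convergence}\label{sec:unique}
In this subsection and the next, $N$ is fixed. For $0\leq\delta\leq1$, add the drift $\delta(1-I_j)$ to each action. The generator becomes
\[
\mathcal L_\delta=\frac2{\eps^2}\Delta_\theta+\frac1\eps\mathcal A+\mathcal B+\delta\sum_j(1-I_j)\partial_j,\qquad
\mathcal A=\sum_j\big(2\sin\theta_jX_j+\omega_j\partial_{\theta_j}\big).
\]
The field $\mathcal A$ is divergence free and $\mathcal AM=0$. Put
\[
V=(1+M)^2+\sum_j(I_j-\log I_j).
\]
Then $|\mathcal AV|\leq4M$, $\mathcal BV\leq C(1+M)$, $(1-I_j)\partial_jV\leq2(1+M)$, and $D_j(b_j^2D_jV)\leq2b_j$. Hence $\mathcal L_\delta V\leq C_\eps V$ and $\mathcal KV\leq CV$. The process stays in $\Omega$ for all time, and Lemma \ref{lem:fisher} applies to both operators.

Modulo the fields $\partial_{\theta_i}$, the first two brackets of $\partial_{\theta_j}$ with $\mathcal A$ are $2\cos\theta_jX_j$ and $-2\sin\theta_jX_j$. Together with the noise on $I_1$, this verifies H\"ormander's condition on $\Omega$. So the process is strong Feller, and invariant measures have smooth densities.

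We next check irreducibility for $\delta=0$. In the associated control system, $I_1$ and the phases can follow arbitrary paths. Thus the flux through bond $j$ can be prescribed, up to an arbitrarily small error in $L^1(\dd t)$, within $[-2b_j/\eps,2b_j/\eps]$. Take $R$ large. Raise $I_1,\dots,I_{N-1}$ to the value $R$ in this order, each at logarithmic speed $\sqrt R$, drawing the action from the first mode. Then move $I_N,\dots,I_1$ to their target values in this order, at the same speed. The fluxes needed are admissible for large $R$, because each active bond has one end at level $R$. The maneuver takes time $O(R^{-1/2}\log R)$, during which the damping has a negligible effect. By waiting beforehand, we can approach any point of $\Omega$ at any prescribed positive time. The support theorem and the strong Feller property now show that the transition probabilities are mutually equivalent. By Doob's theorem \cite{KS}, an invariant probability measure, if there is one, is unique and attracts every initial point in total variation.

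\subsection{The weakly nonlinear limit and existence}

\begin{lem}\label{lem:limit}
Let $\mu_n$ be an invariant probability measure on $\Omega$ for the parameters $\eps_n\to0$ and $\delta_n\to0$, where $\delta_n=0$ is allowed. Then a subsequence converges weakly to the product of a kinetic state and the uniform law on $\mathbb T^{N-1}$.
\end{lem}

\begin{proof}
Testing stationarity with $RM/(R+M)$ and letting $R\to\infty$ gives $\nu\mu_n(I_N^q)\leq P+N\delta_n$. By Lemma \ref{lem:fisher}, the density $f_n$ satisfies $\int|\nabla_\theta\sqrt{f_n}|^2\leq C\eps_n^2$. The Poincar\'e inequality on the torus then shows that $f_n$ is within $C\eps_n$ in $L^1$ of its average over the phases.

For $u=u(I)$, the phase average of $\mathcal A(u\sin\theta_j)$ is $D_j(b_ju)$. Test stationarity with $\eps_n\sin\theta_j/(R+M)$, where $R\geq1$. The preceding estimates give
\[
\Big|\mu_n\Big(\frac{I_j-I_{j+1}}{R+M}\Big)\Big|\leq C(R^{-1}+\eps_n).
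\]
As $\mu_n(I_N)\leq C$, we obtain $\mu_n(M/(R+M))\leq C(R^{-1}+\eps_n)$. So a subsequence converges to the product of a probability measure $\mu$ on $[0,\infty)^N$ and the uniform law, with $\nu\mu(I_N^q)\leq P$.

For $\Phi\in C_c^\infty([0,\infty)^N)$, put $\Phi_1=\sum_j\sin\theta_jX_j\Phi$. Then
\[
\mathcal L_\delta(\Phi+\eps\Phi_1)=\mathcal A\Phi_1+\mathcal B\Phi+O(\eps+\delta).
\]
Averaging over the phases gives $\mu(\mathcal K\Phi)=0$.

It remains to exclude the faces. Let $\chi$ be a smooth cutoff equal to one on $[0,1]$ and zero on $[2,\infty)$. For $\Phi=s(1-e^{-I_1/s})\chi(M/R)$, the function $\mathcal K\Phi$ converges boundedly to $P\one_{\{I_1=0\}}\chi(M/R)$ as $s\to0$. For $j\geq2$ and $\Phi=e^{-I_j/s}M_{[1,j-1]}\chi(M/R)$, it converges boundedly to
\[
\one_{\{I_j=0\}}\big[P\chi(M/R)+O\big((1+I_N^q)\one_{\{M\geq R\}}\big)\big].
\]
Letting $R\to\infty$ gives $\mu(I_j=0)=0$ for all $j$. Since $\mathcal K$ is elliptic in the open orthant, $\mu$ has a smooth positive density.
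\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(A)]
For $\delta>0$ and large $K$, the function $KM-\sum_j\log I_j$ has compact sublevel sets, and its image under $\mathcal L_\delta$ tends to $-\infty$ outside compact subsets of $\Omega$. Hence $\mathcal L_\delta$ has an invariant probability measure $\mu^{\eps,\delta}$ \cite{Kha}.

Fix $\eps$, and let $P^\delta_t$ be the semigroup. For $0\leq u\in C_c(\Omega)$ we have $P_t^\delta u\to P_t^0u$ locally uniformly. Thus any vague limit $\mu$ of $\mu^{\eps,\delta}$ on $\Omega$ as $\delta\to0$ satisfies $\mu P^0_t\leq\mu$. The two sides have equal mass, so $\mu$ is invariant.

Suppose that \eqref{chain} has no invariant probability measure for a sequence $\eps_n\to0$. All these vague limits then vanish, and we can choose $\delta_n\to0$ so that $\mu^{\eps_n,\delta_n}\to0$ vaguely on $\Omega$. This contradicts Lemma \ref{lem:limit}. Uniqueness and convergence were shown in Section \ref{sec:unique}.
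\end{proof}

\subsection{Identities for kinetic states}
From now on $\E$ refers to a kinetic state $f$. Put
\[
\eta_j=-X_j\log f,\qquad \zeta=-\sqrt{I_1}\,\partial_1\log f .
\]
Lemma \ref{lem:fisher} with $\beta=q\nu I_N^{q-1}$ gives
\begin{equation}\label{total}
P\|\zeta\|^2+\sum_j\|\eta_j\|^2\leq q\nu^{1/q}P^{1-1/q}.
\end{equation}
If $u$ is measurable, is $C^1$ along the segments tangent to $D_j$, and $(M+|\eta_j|)|u|+|X_ju|$ is integrable, then
\begin{equation}\label{ibp}
\E[D_j(b_ju)]=\E[\eta_ju].
\end{equation}
Take $u=(I_j+I_{j+1})\one_{\{M\leq R\}}$, use \eqref{ui}, and let $R\to\infty$. This gives $\|I_j\|\leq\|I_{j+1}\|+\|\eta_j\|$. Since $q\geq2$, we have $\|I_N\|\leq(P/\nu)^{1/q}$, and therefore
\begin{equation}\label{crude}
\|I_{N+1-r}\|\leq C\sqrt r,
\end{equation}
with $C$ independent of $N$. Integration by parts in $I_1$ gives $\E[\zeta\sqrt{I_1}]=1$.

Finally, stationarity reads
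\begin{equation}\label{stat}
\sum_j\E[\eta_jX_j\Phi]+P\,\E[\zeta\sqrt{I_1}\,\partial_1\Phi]=\nu\,\E[I_N^q\partial_N\Phi].
\end{equation}
This holds for every $\Phi\in W^{1,1}_{loc}((0,\infty)^N)$ for which all the integrands are integrable. Indeed, it holds for compactly supported $\Phi$ because $f$ is smooth. It extends to bounded $\Phi$ by the cutoffs of Lemma \ref{lem:fisher}, which also satisfy $|\partial_N\chi_n|\leq Cn^{-1}(1+I_N^{-1})$. The general case follows by truncation.

\section{The profile at a single scale}\label{sec:scale}

Dividing all actions by $a>0$ turns a kinetic state into a kinetic state with parameters $Pa^{-3}$ and $\nu a^{q-3}$, and divides the left side of \eqref{total} by $a^2$. We will use this rescaling to put the last $\ell$ modes in the following situation.

\begin{assumption}\label{ass}
We are given a sequence of integers $\ell\to\infty$ and of kinetic states, whose parameters $N\geq\ell$, $P$ and $\nu$ may vary along the sequence, such that
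\begin{enumerate}
\item[(A)] $\ell P\to p\in[0,\infty)$;
\item[(B)] $\|I_j\|\leq C$ for all $j>N-\ell$;
\item[(C)] $P\|\zeta\|^2+\sum_j\|\eta_j\|^2\leq C$.
\end{enumerate}
\end{assumption}

Let $x_j=(N+1-j)/\ell$ be the rescaled distance from the sink.

\begin{prop}\label{prop}
Under Assumption \ref{ass}, there are a subsequence and locally absolutely continuous functions $0\leq n\leq m$ on $(0,1]$ such that $\E[I_j]-n(x_j)\to0$ and $\|I_j\|/\sqrt2-m(x_j)\to0$, uniformly for $x_j$ in compact subsets of $(0,1]$. Moreover:
\begin{enumerate}
\item[(i)] The function $m^3$ is concave. If $\ell=N$ and $p>0$, then $n(1)>0$ and $\frac\kappa3(m^3)'\geq p\,m(1)/n(1)$ almost everywhere.
\item[(ii)] If $m(x)^3=Ax$ on $(0,1]$ with $A>0$, then $n/m$ is constant and $\kappa A/3\leq p$.
\end{enumerate}
\end{prop}

The rest of this section proves the proposition. We pass to subsequences without changing notation.

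\subsection{Entropy balance at a cut}
Let $Z,Z'$ be independent of each other and of $I$, with density proportional to $\cosh^{-5}z$. The logarithmic derivative of this density is $-s(z)$, where $s(z)=5\tanh z$, and $e^{\pm Z}\in L^4$. Define
\[
\tilde M=M+\sqrt\ell\,Z',\qquad \F_k=\sigma(I_1,\dots,I_k,\tilde M),
\]
\[
\cD_k=P\|\E[\zeta|\F_k]\|^2+\sum_{j<k}\|\E[\eta_j|\F_k]\|^2 .
\]
Thus $\cD_k$ is the entropy production visible from the first $k$ modes and a noisy reading of the total action. That reading will be needed in Section \ref{sec:equality}. By Jensen's inequality and $\E[\zeta\sqrt{I_1}]=1$,
\begin{equation}\label{mono}
\sum_{i\leq j<k}\|\E[\eta_j|\F_k]\|^2\leq\cD_k-\cD_i\quad(i\leq k),\qquad \frac P{\E[I_1]}\leq\cD_k\leq C .
\end{equation}

For $N-\ell+2\leq k\leq N-1$, we blur the last observed action and set
\[
O=(I_1,\dots,I_{k-1},I_ke^Z,\tilde M),
\]
\[
\sigma_k=1+\E[s(Z)|O],\qquad \sigma_k'=e^{-Z}\E[e^Zs(Z)|O]-\sigma_k .
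\]
Then $|\sigma_k|\leq6$. The weight $I_{k-1}^2$ is $O$-measurable and independent of $Z$, so H\"older's inequality gives
\begin{equation}\label{holder}
\|I_{k-1}e^{-Z}\E[\phi(Z)|O]\|\leq C\|\phi(Z)\|_{L^4}
\end{equation}
for every function $\phi$. In particular $\|I_{k-1}\sigma_k'\|\leq C$.

\begin{lem}\label{lem:cut}
Let $\delta_k=\cD_{k+1}-\cD_{k-1}$. For $k$ as above,
\begin{equation}\label{balance}
\cD_k=\E[\eta_kI_{k+1}\sigma_k]+\E[\eta_{k-1}I_{k-1}\sigma_k']+O(\delta_k+\ell^{-3/2}).
\end{equation}
Moreover, $\ell\cD_k\leq C/x_k$ for all $k>N-\ell$.
\end{lem}

\begin{proof}
Let $F$ be the density of $(I,Z,Z')$, let $\tilde f$ be the density of $O$, and put $g=\log\tilde f(O)$. Suppose that a divergence-free field $Y$ in the variables $(I,Z,Z')$ is mapped by $O$ to a field $\tilde Y$. Integration by parts against compactly supported functions of $O$ gives
\[
Yg+\dv\tilde Y=\E[Y\log F|O].
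\]
We apply this to
\[
\partial_1,\qquad D_j\ \ (j\leq k-2),\qquad \partial_{Z'},\qquad \partial_Z,\qquad D_{k-1}-I_k^{-1}\partial_Z .
\]
For the last field, note that $I_k^{-1}\leq Ce^Z$ when $O$ lies in a compact set, so all terms are integrable. The images of these fields span the tangent space, so $\tilde f\in W^{1,1}_{loc}$. Since $\tilde f$ is positive and lower semicontinuous, $g\in W^{1,1}_{loc}$ as well. The image of $\partial_Z$ has divergence one, and the other images are divergence free. We obtain $\partial_Zg=-\sigma_k$ and
\begin{align*}
&\sqrt{I_1}\,\partial_1g=-\E[\zeta|O],\qquad X_jg=-\E[\eta_j|O]\quad(j\leq k-2),\qquad |\partial_Ng|\leq5/\sqrt\ell,\\
&X_kg=I_{k+1}\sigma_k,\qquad X_{k-1}g=I_{k-1}\sigma_k'-e^{-Z}\E[e^Z\eta_{k-1}|O].
\end{align*}
Use $\Phi=g$ in \eqref{stat} for fixed $(Z,Z')$, and then integrate in $(Z,Z')$. The source and the bonds $j\leq k-2$ contribute the negative of
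\[
P\|\E[\zeta|O]\|^2+\sum_{j\leq k-2}\|\E[\eta_j|O]\|^2 ,
\]
which lies between $\cD_{k-1}$ and $\cD_k$. The sink contributes at most $5P/\sqrt\ell$ in absolute value. In $\E[\eta_{k-1}e^{-Z}\E[e^Z\eta_{k-1}|O]]$ we may replace both copies of $\eta_{k-1}$ by $\E[\eta_{k-1}|\F_k]$. This term is then $O(\delta_k)$ by \eqref{mono} and the independence of $Z$. This proves \eqref{balance}.

By \eqref{mono}, the two expectations in \eqref{balance} are $O(\sqrt{\delta_k})$. Since $\delta_k\leq C$, we get $\cD_k\leq C\sqrt{\delta_k}+C\ell^{-3/2}$. Suppose that $\cD_k\geq1/\ell$ and $\ell$ is large. Then $\cD_{i+1}\geq\cD_{i-1}+c\cD_{i-1}^2$ for $k<i<N$. As $\cD_i\leq C$, this implies $\cD_{i-1}^{-1}-\cD_{i+1}^{-1}\geq c'>0$. Summing over $i$, as in the argument of Holley and Stroock \cite{HS}, gives $\cD_k\leq C/(N+1-k)$.
\end{proof}

By Helly's theorem, we may assume that there is a nonincreasing function $\sD$ on $(0,1)$ such that $\ell\cD_k\to\sD(x)$ whenever $x_k$ tends to a continuity point $x$ of $\sD$. By \eqref{ui} and \eqref{ibp},
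\begin{equation}\label{grad}
\E[I_j-I_{j+1}]=\E[\eta_j],\qquad \E[I_j^2-I_{j+1}^2]=\E[\eta_j(I_j+I_{j+1})].
\end{equation}
So the increments of $\E[I_j]$ and of $\|I_j\|$ are bounded by $\|\E[\eta_j|\F_{j+1}]\|$. By Lemma \ref{lem:cut}, their linear interpolations are bounded in $H^1(x,1)$ for every $x>0$. This gives the limits $n$ and $m$ of Proposition \ref{prop}.

\subsection{Local equilibrium}
Let $\Lambda$ be a block of fixed length whose sites have $x_j$ in a fixed compact subset of $(0,1]$, and put $S=M_\Lambda$. Let $f_\Lambda$ be the density of $(I_1,\dots,I_{\max\Lambda},\tilde M)$. Let $\bar f_\Lambda$ be the density obtained by \emph{resampling} the actions in $\Lambda$ uniformly, keeping $S$ and the other variables fixed. Apply \eqref{gap} to $\sqrt{f_\Lambda}$ on each simplex. Lemma \ref{lem:cut} gives $\int S^2(\sqrt{f_\Lambda}-\sqrt{\bar f_\Lambda})^2=O(1/\ell)$, and hence
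\begin{equation}\label{resample}
\int(S+S^2)\,|f_\Lambda-\bar f_\Lambda|\longrightarrow0,
\end{equation}
uniformly in the position of $\Lambda$. Let $U$ be a measurable function of the actions in $\Lambda$, homogeneous of degree $d\in\{1,2\}$, with $|U|\leq CS^d$. Then $\E[U]=\gamma(U)\E[S^d]/\gamma(S^d)+o(1)$. Comparison with $U=I_j^d$ for $j\in\Lambda$ gives
\begin{equation}\label{le}
\E[U]=n(x_j)\gamma(U)+o(1)\quad(d=1),\qquad \E[U]=m(x_j)^2\gamma(U)+o(1)\quad(d=2).
\end{equation}
The inequality $\E[S]^2\leq\E[S^2]$ for long blocks now shows that $n\leq m$.

Let $\mathcal U$ be the space of measurable functions $U$ that depend on some block $\Lambda$, are homogeneous of degree one, and satisfy $|U|\leq CM_\Lambda$. It is dense in $L^2(\gamma)$. Indeed, let $u\in C_c((0,\infty)^\Lambda)$, and let $\vartheta$ be the mean action in a block of length $L$ separated from $\Lambda$. Then $\vartheta u(I/\vartheta)\to u$ in $L^2(\gamma)$ as $L\to\infty$.

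\begin{lem}\label{lem:field}
For $\varphi\in C_c(0,1)$ and $U\in\mathcal U$,
\[
\sum_j\varphi(x_j)\E[\eta_j\tau_jU]\longrightarrow\gamma(hU)\int\varphi\,mm'\,\dd x .
\]
Moreover, $-\dd\sD\geq\kappa m'^2\,\dd x$ as measures on $(0,1)$.
\end{lem}

\begin{proof}
Let $\Theta_x=\sum_i\varphi_i(x)U_i$ be a finite sum supported in $(\alpha,\beta)$, where $\alpha,\beta$ are continuity points of $\sD$. By \eqref{mono}, \eqref{le} and the Cauchy--Schwarz inequality,
\[
\limsup\Big|\sum_j\E[\eta_j\tau_j\Theta_{x_j}]\Big|^2\leq(\sD(\alpha)-\sD(\beta))\int m^2\gamma(\Theta_x^2)\,\dd x .
\]
A diagonal argument and the Riesz theorem give $\xi_x\in L^2(\gamma)$, equal to zero where $m=0$, such that
\begin{equation}\label{riesz}
\sum_j\E[\eta_j\tau_j\Theta_{x_j}]\to\int\gamma(\xi_x\Theta_x)\,\dd x,\qquad \int_{(\alpha,\beta)\cap\{m>0\}}\frac{\gamma(\xi_x^2)}{m^2}\,\dd x\leq\sD(\alpha)-\sD(\beta).
\end{equation}
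Shifting the argument of $\varphi_i$ by a fixed number of sites does not change these limits.

Let $u\in C_c^\infty((0,\infty)^\Lambda)$, let $\vartheta$ be as above, and put $\hat u=\vartheta^4u(I/\vartheta)$. For bonds $k,l$ of $\Lambda$, we have $b_k^{-1}D_l\hat u\in\mathcal U$. By \eqref{ibp},
\[
\E[\eta_{j+k}\tau_j(b_k^{-1}D_l\hat u)]=\E[\tau_jD_kD_l\hat u],
\]
which is symmetric in $k$ and $l$. Multiply by $\varphi(x_j)$, sum over $j$, and let $\ell\to\infty$ and then $L\to\infty$. Using a countable dense family of $u$, we see that $\xi_x$ is closed for almost every $x$.

Next let $g\in C_c^\infty((0,\infty)^\Lambda)$ and $\hat g=g(I/\vartheta)$. Each $X_k\hat g$ belongs to $\mathcal U$. At the two bonds bordering the block that defines $\vartheta$, we have $|X_k\hat g|\leq Cb_k/(L\vartheta)$, and inside that block $X_k\hat g=0$. Hence $\nabla\hat g\to\nabla g$ in $L^2(\gamma)$ as $L\to\infty$. Identity \eqref{stat} with $\Phi=\sum_j\varphi(x_j)\tau_j\hat g$ now shows that $\xi_x\perp\mathcal E$ for almost every $x$.

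By Lemma \ref{lem:closed}, $\xi_x=c(x)h$. By \eqref{grad}, $\gamma(\xi_xu_2)=2(m^2)'$, so $c=mm'$ by Lemma \ref{lem:kappa}. Since $m'=0$ almost everywhere on $\{m=0\}$, both claims follow from \eqref{riesz}.
\end{proof}

\subsection{Concavity}

\begin{lem}\label{lem:flux}
We have $\sD=\kappa mm'$ almost everywhere in $(0,1)$.
\end{lem}

\begin{proof}
We replace the conditional expectations in \eqref{balance} by local functions. Let $\mathsf e$ be a standard exponential variable independent of $Z$. For a bounded function $\phi$, put
\[
\hat\phi(t)=\E[\phi(Z)\,|\,\mathsf e\,e^Z=t],\qquad \vartheta=\frac{M_{[k-L,k-1]}}L,\qquad \Delta=\E[\phi(Z)|O]-\hat\phi(I_ke^Z/\vartheta).
\]
The function $\hat\phi$ is continuous, and $\Delta$ is a bounded function of $O$. We claim that
\begin{equation}\label{replace}
\lim_{L\to\infty}\limsup_{\ell\to\infty}\big(\|I_{k+1}\Delta\|+\|(1+e^{-Z})I_{k-1}\Delta\|\big)=0,
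\end{equation}
uniformly for $x_k$ in compact subsets of $(0,1)$.

To see this, write
\[
\E[\vartheta^2\Delta^2]=\E\big[\vartheta^2\Delta\,\big(\phi(Z)-\hat\phi(I_ke^Z/\vartheta)\big)\big].
\]
The right side would vanish if $I_k$ were exponential with mean $\vartheta$, conditionally on $\F_{k-1}$. By \eqref{resample}, we may resample the block $[k-L,k+L-1]$, whose total action is $S$, at a cost $o(1)$. Given $\F_{k-1}$ and $S$, the action $I_k$ is then $S-L\vartheta$ times a $\mathrm{Beta}(1,L-1)$ variable. The ratio $(S-L\vartheta)/(L\vartheta)$ is independent of $S$ and tends to one in probability as $L\to\infty$. So this conditional law approaches the exponential law of mean $\vartheta$ in total variation. Since $\vartheta\leq S/L$ and $\|S/L\|\leq C$, we obtain $\E[\vartheta^2\Delta^2]\to0$ in the iterated limit. Next,
\[
\E[I_{k\pm1}^2\Delta^2]\leq K^2\E[\vartheta^2\Delta^2]+C\,\E[I_{k\pm1}^2\one_{\{I_{k\pm1}>K\vartheta\}}],
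\]
and by \eqref{le} the iterated limit of the last term is small for large $K$. H\"older's inequality handles the factor $e^{-Z}$. This proves \eqref{replace}.

Multiply \eqref{balance} by $\varphi(x_k)$ with $\varphi\in C_c(0,1)$, and sum over $k$. The left side tends to $\int\varphi\sD$. Since $\sum_k\delta_k=O(1/\ell)$ on the support of $\varphi$, the error terms vanish in the limit. For the same reason, changing the coefficients $I_{k+1}\sigma_k$ and $I_{k-1}\sigma_k'$ by functions of $\F_{k+1}$ and $Z$ of norm at most $\delta$ changes the sum by $O(\delta)$. By \eqref{holder}, we may therefore replace $e^zs(z)$ by a bounded truncation. By \eqref{replace}, we may then replace each $\E[\phi(Z)|O]$ by $\hat\phi(I_ke^Z/\vartheta)$. After integration in $Z$, the new coefficients are $\tau_kU_1$ and $\tau_{k-1}U_2$ with $U_1,U_2\in\mathcal U$. By Lemma \ref{lem:field}, their contribution tends to $\gamma(h(U_1+U_2))\int\varphi mm'$.

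Now let $L\to\infty$ and remove the truncation. The functions $\tau_kU_1$ and $\tau_{k-1}U_2$ converge in $L^2(\gamma)$ to the $Z$-averages of $X_kg$ and $X_{k-1}g$ from the proof of Lemma \ref{lem:cut}, computed for the measure $\gamma$ and without the variable $\tilde M$. For this measure $\eta_j=0$, and the $Z$-average of $g$ has the form $-\sum_{j\leq k}I_j+\psi(I_k)$ with $|t\psi'(t)|\leq t+6$. Hence
\[
U_1+U_2\longrightarrow b_0+b_0\big(\psi'(I_1)-\psi'(I_0)\big).
\]
The last term is odd under $I_j\mapsto I_{1-j}$, while $h$ is even. So $\gamma(h(U_1+U_2))\to\gamma(hb_0)=\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}(i)]
By Lemma \ref{lem:flux}, $\frac\kappa3(m^3)'=m\sD$ almost everywhere. By Lemma \ref{lem:field},
\[
\dd(m\sD)=m\,(\kappa m'^2\,\dd x+\dd\sD)\leq0 .
\]
So $m^3$ is concave. If $\ell=N$, then $\E[I_1]\to n(1)$, and \eqref{mono} gives $n(1)\sD\geq p$. For $p>0$ this shows that $n(1)>0$, and that the nonincreasing function $m\sD$ is at least $p\,m(1)/n(1)$.
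\end{proof}

\subsection{The case of equality}\label{sec:equality}

\begin{proof}[Proof of Proposition \ref{prop}(ii)]
Suppose that $m^3=Ax$. Then $m'/m=1/(3x)$, and Lemma \ref{lem:flux} gives $-\sD'=\kappa m'^2$.

\medskip
\textbf{Step 1: strong convergence.} Fix $0<\alpha<\beta<\beta'<1$. Choose $k$ with $x_k\to\alpha/2$, and put $\bar\eta_j=\E[\eta_j|\F_k]$ for $j<k$. Let $U\in\mathcal U$, and let $\varphi\in C_c(\alpha/2,\beta')$ take values in $[0,1]$ and equal one on $[\alpha,\beta]$. Expanding the square and using \eqref{mono}, \eqref{le} and Lemma \ref{lem:field}, we find
\[
\limsup\frac1\ell\sum_{j<k,\ x_j\leq\beta'}\Big\|\ell\bar\eta_j-\frac{\varphi(x_j)}{3x_j}\tau_jU\Big\|^2\leq\int_{\alpha/2}^{\beta'}m'^2\,\gamma\big((h-\varphi U)^2\big)\,\dd x .
\]
Letting $\varphi\uparrow1$ gives
\begin{equation}\label{strong}
\limsup\frac1\ell\sum_{\alpha\leq x_j\leq\beta}\Big\|\ell\bar\eta_j-\frac{\tau_jU}{3x_j}\Big\|^2\leq C\gamma\big((h-U)^2\big).
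\end{equation}
Take expectations, use \eqref{grad} and \eqref{le}, and let $U\to h$. Since $\gamma(h)=1$, we get $n(\beta)-n(\alpha)=\int_\alpha^\beta n/(3x)\,\dd x$. Thus $n/m$ is constant.

\medskip
\textbf{Step 2: a flux inequality.} From now on $[\alpha,\beta]=[\frac14,\frac12]$, and $\Av$ denotes the average over the $j$ with $x_j$ in this interval. Fix $R\geq1$ and define
\[
Y_j=M_{[j+1,N]},\qquad \phi(y)=\Big(1+\frac{y^2}{R^2\ell^2}\Big)^{-1/2},\qquad \phi_j=\phi(Y_j+\sqrt\ell Z'),\qquad w_j=b_j\phi_j .
\]
Since $Y_j+\sqrt\ell Z'=\tilde M-M_{[1,j]}$, the variable $w_j$ is $\F_{j+1}$-measurable. The function $1/\phi$ is Lipschitz with constant $1/(R\ell)$, so
\begin{equation}\label{wbound}
w_j\leq(1+|Z'|)R\ell\,b_j/Y_j .
\end{equation}
In particular $w_j\in L^2$. In \eqref{stat}, take for $\Phi$ a primitive of $\phi$ evaluated at $Y_j+\sqrt\ell Z'$. Only bond $j$ and the sink contribute, and
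\begin{equation}\label{fluxineq}
\E[\bar\eta_jw_j]=\nu\,\E[I_N^q\phi_j]\leq P .
\end{equation}

\medskip
\textbf{Step 3: a Hardy inequality.} We show that
\begin{equation}\label{hardy}
\Av\|w_j\|^2\leq CR^2 .
\end{equation}
Let $\ell_0=\lfloor\ell/16\rfloor$, set $\bar\eta_i=0$ for $i\geq k$, and define
\[
Q=M_{[j,j+\ell_0]},\quad t_j=\frac{I_j^2}Q,\quad d=\min\big(\ell_0,\lceil8Q/I_j\rceil\big),\quad \eta_j^*=\sup_{r\geq1}\frac1r\sum_{i=0}^{r-1}|\bar\eta_{j+i}| .
\]
Identity \eqref{ibp} with $u=I_j^3/Q^2$ gives $\E[t_j^2]=\E[(4I_{j+1}+\bar\eta_j)I_j^3/Q^2]$. Substitute
\[
I_{j+1}=\frac1d\sum_{i=1}^dI_{j+i}+\sum_{i=1}^{\ell_0-1}\Big(1-\frac id\Big)_+(I_{j+i}-I_{j+i+1}).
\]
The quantities $I_j$, $Q$ and $d$ are constant along $D_{j+i}$ for $1\leq i<\ell_0$. So \eqref{ibp} lets us replace $I_{j+i}-I_{j+i+1}$ by $\bar\eta_{j+i}$. Since $Q/d\leq I_j/8+Q/\ell_0$ and $d\leq9Q/I_j$, we obtain
\[
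\E[t_j^2]\leq4\,\E\Big[\frac{I_j^3}{Q^2}\Big(\frac Qd+d\,\eta_j^*\Big)\Big]\leq\frac12\E[t_j^2]+\frac4{\ell_0}\E[t_jI_j]+36\,\E[t_j\eta_j^*].
\]
As $t_j\leq I_j\in L^2$, this gives $\|t_j\|\leq C/\ell+72\|\eta_j^*\|$. The Hardy--Littlewood maximal inequality on $\mathbb Z$ and Lemma \ref{lem:cut} give $\sum_j\|\eta_j^*\|^2\leq C/\ell$. Hence $\Av(\|t_j\|^2+\|t_{j+1}\|^2)\leq C/\ell^2$.

If $I_j\leq I_{j+1}$, then $b_j/Y_j\leq t_{j+1}$. Otherwise, with $v=M_{[j+2,j+\ell_0]}$,
\[
\frac{b_j}{Y_j}\leq\frac{I_jI_{j+1}}{I_{j+1}+v}\leq\frac{I_j^2}{I_j+v}\leq2t_j .
\]
Together with \eqref{wbound}, this proves \eqref{hardy}.

\medskip
\textbf{Step 4: a lower bound for the flux.} Let $U\in\mathcal U$ with $\gamma(b_0U)>0$. We claim that, with $C$ independent of $U$ and $R$,
\begin{equation}\label{lower}
\liminf\Av\frac{\E[w_j\tau_jU]}{x_j}\geq\frac{A\,\gamma(b_0U)}{(1+CR^{-2})^{1/2}} .
\end{equation}
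Let $S=M_{[j-L,j+L]}$, with $L$ so large that $G=b_j\tau_jU/S^3$ is a bounded function of this block. Then $G$ is homogeneous of degree zero and $w_j\tau_jU=S^2G\cdot S\phi_j$. Replacing $S\phi_j$ by $\min(S\phi_j,K)$ changes the expectation by at most $C_U\|w_j\|\,\|S\one_{\{S\phi_j>K\}}\|$. We have
\[
S^2\one_{\{S\phi_j>K\}}\leq S^2\one_{\{b_j\leq S^2/\sqrt K\}}+w_j^2/K .
\]
By \eqref{le} and \eqref{hardy}, the average of this error tends to zero as $\ell\to\infty$ and then $K\to\infty$.

Since $|1/\phi_j-1/\phi_{j+L}|\leq S/\ell$, the truncated factor differs by at most $K^2/\ell$ from $T=\min(S\phi_{j+L},K)$. The variable $T$ is bounded and is unchanged by resampling the block. So \eqref{resample} gives
\[
\E[S^2GT]=\frac{\gamma(b_0U)}{\gamma(S^3)}\,\E[S^2T]+o(1).
\]
By H\"older's inequality, $\E[S^2T]\geq\E[S^2]^{3/2}\,\E[S^2/T^2]^{-1/2}$. Assumption \ref{ass}(B) gives $\|Y_{j+L}\|\leq C\ell$, so
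\[
\E[S^2/T^2]\leq\E[\phi_{j+L}^{-2}]+\E[S^2]/K^2\leq1+CR^{-2}+CL^2K^{-2}.
\]
Finally $\E[S^2]^{3/2}=Ax_j\gamma(S^2)^{3/2}+o(1)$ by \eqref{le}, and $\gamma(S^2)^{3/2}/\gamma(S^3)\to1$ as $L\to\infty$. Letting $\ell$, $K$ and $L$ tend to infinity in this order proves \eqref{lower}.

\medskip
Combining \eqref{strong}, \eqref{fluxineq}, \eqref{hardy} and \eqref{lower}, we arrive at
\[
p\geq\frac{A\,\gamma(b_0U)}{3(1+CR^{-2})^{1/2}}-CR\,\gamma\big((h-U)^2\big)^{1/2}.
\]
Let $U\to h$ and then $R\to\infty$. This gives $p\geq\kappa A/3$.
\end{proof}

\section{The Kolmogorov--Zakharov spectrum}\label{sec:spectrum}

We return to fixed $P$, $\nu$ and $q$. For a kinetic state and $1\leq r\leq N$, write $m_r=\|I_{N+1-r}\|/\sqrt2$.

\subsection{An upper bound at every scale}

\begin{lem}\label{lem:upper}
Let $A_r$ be the supremum of $m_r^3/r$ over all $N\geq\max(r,2)$ and all kinetic states. Then $\sup_rA_r<\infty$ and $\limsup_{r\to\infty}A_r\leq3P/\kappa$.
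\end{lem}

\begin{proof}
Suppose that the first claim fails. Choose kinetic states for which $\max_{r\leq N}m_r^3/r\to\infty$, and let $\ell$ be a maximizer. By \eqref{crude}, $\ell\to\infty$. Divide the actions by $a=m_\ell$, which tends to infinity. By \eqref{total} and the choice of $\ell$, Assumption \ref{ass} holds with $p=\lim P\ell/a^3=0$. The limit profile satisfies $m(x)^3\leq x$ and $m(1)=1$. Since $m^3$ is concave and nonnegative, also $m(x)^3\geq x$. Proposition \ref{prop}(ii) now gives $\kappa/3\leq0$, which is false.

For the second claim, let $A=\limsup A_r$, and suppose that $A>0$. Choose kinetic states and $\ell\to\infty$ with $m_\ell^3/\ell\to A$, and divide the actions by $\ell^{1/3}$. By the first claim, Assumption \ref{ass} holds with $p=P$. The limit profile satisfies $m(x)^3\leq Ax$, with equality at $x=1$. Concavity again forces $m^3=Ax$, and Proposition \ref{prop}(ii) gives $A\leq3P/\kappa$.
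\end{proof}

\subsection{The spectrum at the largest scale}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
The bound on second moments is Lemma \ref{lem:upper}. Take any sequence of kinetic states with $N\to\infty$, set $\ell=N$, and divide the actions by $N^{1/3}$. By Lemma \ref{lem:upper}, Assumption \ref{ass} holds with $p=P$, and $m(x)^3\leq3Px/\kappa$. On the other hand, Proposition \ref{prop}(i) gives
\[
m(x)^3\geq\frac{m(1)}{n(1)}\cdot\frac{3Px}\kappa .
\]
Since $n\leq m$, we conclude that $m(x)^3=3Px/\kappa$ and $n(1)=m(1)$. By Proposition \ref{prop}(ii), $n=m$ on $(0,1]$. The limit does not depend on the subsequence. The bound $m_r\leq Cr^{1/3}$ extends the uniform convergence of the means up to $x=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(B)]
By Lemma \ref{lem:limit}, it is enough to prove the convergence of the actions along an arbitrary sequence of kinetic states with $N\to\infty$. Rescale as in the preceding proof, and put $m_*=(3P(1-y)/\kappa)^{1/3}>0$. Let $S$ be the total action in the block of length $K\geq L$ that starts at $j_N$. Since $n=m$, \eqref{le} gives
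\[
\E[(S/K-m_*)^2]\longrightarrow m_*^2/K .
\]
By \eqref{resample}, resampling this block changes its law in total variation by at most $o(1)+2\mathbb P(S\leq1)$. The upper limit of this quantity is $O(1/K)$. After resampling, the actions are $S\mathsf e_i/(\mathsf e_1+\dots+\mathsf e_K)$, where the $\mathsf e_i$ are independent standard exponential variables, independent of $S$. Letting $N\to\infty$ and then $K\to\infty$ shows that the first $L$ actions converge in law to $(m_*\mathsf e_1,\dots,m_*\mathsf e_L)$.
\end{proof}

\section{Conclusion}

For the energy cascade chain with noise on every relative phase and a sink of order $q\geq2$, we have identified the steady state in the limit $\eps\to0$ followed by $N\to\infty$. At distances of order $N$ from the sink, it is locally Gaussian and follows the KZ law \eqref{KZ}, whatever the strength and order of the damping. The correlations between neighboring modes vanish in the limit, but they still contribute to the flux, and they raise the amplitude above the closure prediction by the factor $(4/\kappa)^{1/3}\in(1,1.08)$.

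Several questions remain open. At distances $1\ll r\ll N$ we prove only the upper bound of Theorem \ref{thm:moments}. A matching lower bound seems to require a quantitative form of Lemma \ref{lem:closed}, so that errors can be summed over scales. The condition $q\geq2$ provides the second moment at the sink, and linear damping is not covered. Finally, our argument does not address the limit $N\to\infty$ at fixed $\eps$, or the chain without noise on its interior phases.

\end{document}
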